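# A One-Pass Proof of Exact Randomized Rounding for Double-Sided QCQP With Two Real or Three Complex Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a homogeneous quadratically constrained quadratic program (QCQP) with at most two real or three complex double-sided constraints. Huang and Palomar showed that randomized postprocessing turns a primal-dual optimal pair of its semidefinite programming (SDP) relaxation into a global solution. We give a short, self-contained proof of this theorem that uses only a primal optimal solution. One eigen-decomposition supplies a list of vectors, which are added with coefficients of modulus one. The moduli enforce one constraint and the phases enforce another. The signs ensure that a final scaling enforces the remaining one. Each coefficient has a closed form up to sign, and every run succeeds. The argument needs no rank reduction, quadratic equation, resampling or duality. The Sturm-Zhang and Huang-Zhang rank-one decompositions follow from the same lemma.**

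***Index Terms*—Double-sided constraints, homogeneous QCQP, randomized postprocessing, rank-one decomposition, SDP relaxation.**

## I. Introduction

Many beamforming and radar design problems ask for a vector that minimizes one quadratic form while a few others stay in prescribed intervals. The SDP relaxation of such a problem is convex, but its solution is a matrix, possibly of high rank. With at most two real or three complex constraints, an optimal matrix can always be replaced by an equally good vector. The main result of Huang and Palomar ([1], Propositions 3.1, 3.2 and 3.4) is that a randomized procedure finds this vector.

The existence of the vector is closely tied to classical convexity theorems for quadratic maps [2], [3], and three constructive proofs are in use. Rank reduction moves the matrix to the boundary of successively smaller faces of the semidefinite cone (see [4]–[6] and the monograph [7]). Rank-one decomposition rotates pairs of vectors through angles obtained from quadratic equations [8]–[10]. The method of [1] samples sign vectors; for three constraints it merges two samples through a quadratic equation, and it lowers the rank and starts over if the result has the wrong sign. Recent work still relies on decomposition [11], [12] or on rank arguments [13]. Rank reduction is the simplest earlier proof known to us.

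All three proofs revise a matrix or its factorization repeatedly. In this paper, one factorization is fixed and the solution is written down in a single pass over its columns. The key observation is that, for any complex number $p$, the equation $\Re(\xi^*p)=0$ has two *opposite* solutions of modulus one. Hence, after a phase has cancelled one cross term, a sign is still free to make another cross term nonnegative. The complete proof consists of Appendices A and B and uses nothing beyond the spectral theorem.

The separate ingredients are known. Diagonalizing a form to make it constant on sign vectors comes from [14] and the proof of the S-lemma in [15]. It is also the starting point of [1], whose normalization of the constraints we keep. Cancelling a cross term by a phase is familiar from proofs of the Toeplitz-Hausdorff theorem (e.g., [16]) and from [9]. Fixing signs one at a time is the method of conditional expectations [17], and our optimality step is a standard perturbation argument (cf. [5]). The contribution is the joint choice of phase and sign in Lemma 3.1 and the resulting proof, which we have not found in the literature.

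Section II states the problem. Section III presents the construction, compares it with earlier proofs and records some extensions. Section IV treats radar code design, and Section V derives the decomposition theorems. Section VI works through an example, and Section VII concludes.

*Notation:* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $j=\sqrt{-1}$. We write $(\cdot)^*$ for the conjugate, $(\cdot)^H$ for the conjugate transpose and $I$ for the identity matrix. Over $\mathbb R$, "Hermitian" and "unitary" mean symmetric and orthogonal. For Hermitian matrices, $A\bullet B=\operatorname{tr}(AB)$, and $A\succeq B$ says that $A-B$ is positive semidefinite. Arithmetic is assumed to be exact.

## II. Problem Formulation

Let $A_0,\dots,A_m\in\mathbb F^{N\times N}$ be Hermitian, with no definiteness assumed. We study

$$
\begin{aligned}
\underset{x\in\mathbb F^N}{\text{minimize}}\quad & x^HA_0x\\
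\text{subject to}\quad & b_i\le x^HA_ix\le c_i,\quad i=1,\dots,m.
\end{aligned}\tag{1}
$$

We allow $b_i=-\infty$, $c_i=+\infty$ and $b_i=c_i$, so one-sided and equality constraints are included. The SDP relaxation, over Hermitian $X\in\mathbb F^{N\times N}$, is

$$
\begin{aligned}
\underset{X\succeq0}{\text{minimize}}\quad & A_0\bullet X\\
\text{subject to}\quad & b_i\le A_i\bullet X\le c_i,\quad i=1,\dots,m.
\end{aligned}\tag{2}
$$

Its optimal value $v^\star$ is a lower bound for (1), since $xx^H$ is feasible for (2) whenever $x$ is feasible for (1). As in [1], we assume that

$$
m\le2\ \text{ if }\mathbb F=\mathbb R,\qquad m\le3\ \text{ if }\mathbb F=\mathbb C.\tag{3}
$$

It is well known that these numbers cannot be raised. No real vector satisfies the three constraints $x_1^2=1$, $x_2^2=1$, $x_1x_2=0$, although $X=I$ satisfies their relaxation. Over $\mathbb C$ the same happens with the four constraints $|x_1|^2=|x_2|^2=1$, $\Re(x_1^*x_2)=\Im(x_1^*x_2)=0$.

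## III. Globally Optimal Solutions via Phase and Sign Selection

### A. Selecting the Coefficients

**Lemma 3.1:** Let $P,Q$ be $n\times n$ Hermitian matrices. Every run of Algorithm 1 returns a vector $\xi\in\mathbb C^n$ with

$$
|\xi_1|=\dots=|\xi_n|=1,\qquad \xi^HP\xi=\operatorname{tr}P,\qquad \xi^HQ\xi\ge\operatorname{tr}Q.\tag{4}
$$

If $P=0$, then $\xi$ is real.

*Proof:* See Appendix A. ■

> **Algorithm 1** Phase and sign selection
>
> **Input:** Hermitian $P,Q$. **Output:** $\xi$ satisfying (4).
>
> For $k=1,\dots,n$:
>
> 1. compute $p_k=\sum_{l<k}P_{kl}\xi_l$ and $q_k=\sum_{l<k}Q_{kl}\xi_l$;
> 2. form the two candidates $\pm jp_k/|p_k|$, or $\pm1$ if $p_k=0$;
> 3. draw $\xi_k$ at random from the candidates for which $\sum_{l\le k}\Re(\xi_l^*q_l)\ge0$.

The algorithm uses $O(n^2)$ operations and at most $n$ coin tosses. For a deterministic version, always take a candidate with $\Re(\xi_k^*q_k)\ge0$.

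### B. Homogeneous QCQP With up to Three Double-Sided Constraints

**Theorem 3.2:** Assume (3), and let $X=WW^H$ with $W\in\mathbb F^{N\times n}$, $n\ge1$ (for instance, $W=X^{1/2}$).

(a) Every run of Algorithm 2 returns a vector $x\in\mathbb F^N$ with

$$
x^HA_ix=A_i\bullet X\quad(i=1,\dots,m),\qquad xx^H\preceq nX.\tag{5}
$$

(b) If $X$ is optimal for (2), then every $x\in\mathbb F^N$ satisfying (5) is globally optimal for (1), with value $v^\star$.

*Proof:* See Appendix B. ■

> **Algorithm 2** One-pass randomized postprocessing for (1)
>
> **Input:** $A_1,\dots,A_m$ and $X=WW^H$. **Output:** $x$ satisfying (5).
>
> 1. Let $\delta_i=A_i\bullet X$ for $i=1,\dots,m$. If all of these vanish, return $x=0$. Otherwise renumber so that $\delta_1\ne0$.
> 2. For $i=2,3$, let $B_i=A_i-(\delta_i/\delta_1)A_1$ if $i\le m$, and $B_i=0$ if $i>m$.
> 3. Diagonalize $W^HB_2W=U\Lambda U^H$ with $U\in\mathbb F^{n\times n}$ unitary, and let $V=WU$.
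> 4. Obtain $\xi$ from Algorithm 1 with $P=V^HB_3V$ and $Q=V^HA_1V/\delta_1$.
> 5. Return $x=V\xi/\sqrt{\xi^HQ\xi}$.

The cases $m=2$ and $m=3$ give Propositions 3.2 and 3.4 of [1], with Algorithm 2 as the randomized procedure and without the assumption of a dual solution. For $m=2$, the procedure is that of [1] with its resampling step replaced by Algorithm 1.

Proposition 3.1 of [1] says more for $m=1$: if $U$ is unitary and $U^HX^{1/2}A_1X^{1/2}U$ is diagonal, with $X$ optimal, then $X^{1/2}U\xi$ is optimal for *every* $\xi\in\mathbb F^N$ with entries of modulus one. Each such vector satisfies (5) with $n=N$, so this is a case of part (b).

### C. Comparison With Earlier Proofs

Rank reduction [4]–[7] runs as follows. Write $X=VV^H$, where $V$ has full column rank $R\ge2$. A dimension count gives a nonzero Hermitian $\Delta$ with $V^HA_iV\bullet\Delta=0$ for $i=1,\dots,m$. Scale $\Delta$ so that an eigenvalue of largest modulus equals one. Then $V(I-\Delta)V^H$ is feasible and has smaller rank. One checks that it is still optimal, factors it, and repeats.

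The table lists what each proof repeats in the case of three complex constraints.

| Proof | Repeated step |
|---|---|
| Rank reduction [4]–[7] | Solve a linear system for a matrix, find an extreme eigenvalue, move to the boundary, refactor |
| Decomposition [8]–[10] | Find two terms of opposite sign, solve a quadratic equation, rotate (two sweeps, the second with a phase adjustment) |
| Randomization [1] | Factor, diagonalize, resample a pair of sign vectors, solve a quadratic equation, test a sign, deflate |
| This paper | Choose one of $\pm jp_k/\lvert p_k\rvert$ (after one initial diagonalization) |

Rank reduction is also brief in print, and it gives rank bounds for every $m$, which our argument does not. The simplification over it lies in the ingredients more than in the line count. The present proof never refers to rank, counts no dimensions and constructs no sequence of intermediate solutions. Its only recursion is an explicit scalar formula.

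### D. Some Extensions

The proof also covers inexact solutions of the relaxation.

**Corollary 3.3:** Assume (3), let $v^\star$ be finite, and let $X=WW^H$, $W\in\mathbb F^{N\times n}$, be feasible for (2). Then every output $x$ of Algorithm 2 is feasible for (1), and

$$
x^HA_0x-v^\star\le(n+1)(A_0\bullet X-v^\star).\tag{6}
$$

In particular, (1) and (2) have the same infimum, whether or not it is attained.

*Proof:* Appendix B proves feasibility and (6) for every feasible $X$. Apply (6) with $n=N$ along a minimizing sequence of (2). ■

Two further extensions need no new argument. First, Appendix B uses only that feasibility is determined by the numbers $A_i\bullet X$. Theorem 3.2 therefore holds for any constraint $(x^HA_ix)_{i=1}^m\in\Omega$, with $\Omega\subseteq\mathbb R^m$, and its relaxation $(A_i\bullet X)_{i=1}^m\in\Omega$.

Second, one may add any number of constraints $x^HSx=0$ with $S\succeq0$, relaxed to $S\bullet X=0$. Indeed, (5) gives $0\le x^HSx\le nS\bullet X=0$, so both $x$ and the matrix $Y$ in Appendix B satisfy them. This covers the null-shaping constraints of [1] and, with block-diagonal data, the separable problem in Section III.D of [1].

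## IV. Application to Radar Code Design

The code design problem of [1], which extends that of [18], is

$$
\begin{aligned}
\underset{c\in\mathbb C^N}{\text{maximize}}\quad & c^HR_0c\\
\text{subject to}\quad & 1-\eta_1\le\|c\|^2\le1+\eta_2,\quad c^HR_1c\ge\delta_a,\quad \|c-c_0\|^2\le\epsilon,
\end{aligned}\tag{7}
$$

where $R_0,R_1$ are Hermitian and $\|c_0\|=1$. Homogenizing it gives four constraints, and [1] handles it by a separate argument.

As observed in [18], only the last constraint depends on the overall phase of $c$. Some rotation of $c$ satisfies that constraint exactly when $\|c\|^2+1-\epsilon\le2|c_0^Hc|$. Up to this rotation, the constraints therefore say that $(\|c\|^2,\,c^HR_1c,\,|c_0^Hc|^2)$ belongs to

$$
\Omega=\{(s,t,u):\ 1-\eta_1\le s\le1+\eta_2,\ \ t\ge\delta_a,\ \ u\ge0,\ \ s+1-\epsilon\le2\sqrt u\}.
$$

The corresponding relaxation has a compact convex feasible set, so it has an optimal solution whenever (7) is feasible. Apply Algorithm 2 to that solution with the matrices $I$, $R_1$ and $c_0c_0^H$, and rotate the output so that $c_0^Hc\ge0$. By Section III.D, the result solves (7).

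## V. The Rank-One Decomposition Theorems

Lemma 3.1, followed by the deflation step of ([1], Section V), proves the real and complex decomposition theorems together.

**Corollary 5.1 ([8], [9]):** Let $X,A,B\in\mathbb F^{N\times N}$ be Hermitian, where $X\succeq0$ has rank $R\ge1$, and $B=0$ if $\mathbb F=\mathbb R$. Then $X=\sum_{r=1}^Rx_rx_r^H$ for vectors $x_r\in\mathbb F^N$ with

$$
x_r^HAx_r=\frac{A\bullet X}{R},\qquad x_r^HBx_r=\frac{B\bullet X}{R},\qquad r=1,\dots,R.
$$

*Proof:* As in step 3 of Algorithm 2, write $X=VV^H$ with $V\in\mathbb F^{N\times R}$ and $V^HAV$ diagonal. Take $\xi$ from Lemma 3.1 with $P=V^HBV$ and $Q=0$. Then $x_1=V\xi/\sqrt R$ satisfies both equations. The remainder

$$
X-x_1x_1^H=V(I-\xi\xi^H/R)V^H
$$

is positive semidefinite of rank $R-1$. Its inner products with $A$ and $B$ are $(R-1)/R$ times those of $X$, so induction on $R$ finishes the proof. ■

## VI. A Numerical Example

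To see why the signs matter, take $X=W=I$ and

$$
A_1=\begin{bmatrix}1&-j&2\\ j&1&0\\ 2&0&1\end{bmatrix},\quad
A_2=\begin{bmatrix}1&0&0\\0&0&0\\0&0&-1\end{bmatrix},\quad
A_3=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix}.
$$

Here $(\delta_1,\delta_2,\delta_3)=(3,0,0)$, and we may use $V=I$, $P=A_3$ and $Q=A_1/3$.

Suppose the first draw is $\xi_1=1$. Then $(p_2,q_2)=(1,j/3)$, and of the candidates $\pm j$ only $\xi_2=j$ is admissible. Next $(p_3,q_3)=(j,2/3)$, and of the candidates $\pm1$ only $\xi_3=1$ is admissible. The output $x=[1,j,1]^T/\sqrt3$ has constraint values $(3,0,0)$, as required.

The rejected signs would give $[1,-j,-1]^T$, whose values $(-3,0,0)$ cannot be corrected by scaling. This is the kind of failure that forces the deflation loop in Algorithm 4 of [1].

## VII. Conclusion

For a homogeneous QCQP with at most two real or three complex double-sided constraints, any optimal solution of the SDP relaxation yields a global solution after one diagonalization and one pass of scalar choices. This proves the main theorem of [1] by a single argument for both fields, with success on every run.

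## Appendix

### A. Proof of Lemma 3.1

The two candidates for $\xi_k$ are opposite, so at least one of them has $\Re(\xi_k^*q_k)\ge0$ and keeps the running sum in step 3 nonnegative. Thus step 3 can always be carried out. Both candidates have modulus one and satisfy $\Re(\xi_k^*p_k)=0$. Separating diagonal from off-diagonal terms gives

$$
\xi^HP\xi=\operatorname{tr}P+2\sum_k\Re(\xi_k^*p_k)=\operatorname{tr}P,\qquad
\xi^HQ\xi=\operatorname{tr}Q+2\sum_k\Re(\xi_k^*q_k)\ge\operatorname{tr}Q.
$$

If $P=0$, all candidates are $\pm1$. ■

### B. Proof of Theorem 3.2

(a) If all $\delta_i$ vanish, then $x=0$ satisfies (5). Otherwise, $VV^H=X$ gives

$$
\operatorname{tr}Q=1,\qquad \operatorname{tr}\Lambda=B_2\bullet X=0,\qquad \operatorname{tr}P=B_3\bullet X=0.
$$

Since $\Lambda=V^HB_2V$ is diagonal, (4) yields $\xi^HQ\xi\ge1$ and $\xi^H\Lambda\xi=\xi^HP\xi=0$. Hence $x$ is well defined, $x^HA_1x=\delta_1$, and $x^HB_2x=x^HB_3x=0$. By the definition of $B_i$, this means that $x^HA_ix=\delta_i$ for $i=1,\dots,m$. Moreover, $xx^H\preceq V\xi\xi^HV^H\preceq nX$, because $\|\xi\|^2=n$. If $\mathbb F=\mathbb R$, then $P=0$ by (3), so $x$ is real.

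(b) Let $X$ be feasible for (2). By (5), $x$ is feasible for (1), and

$$
Y=X+\tfrac1n\,(X-xx^H)
$$

is positive semidefinite with the same constraint values as $X$. Therefore $A_0\bullet Y\ge v^\star$, which rearranges to (6). For optimal $X$ this reads $x^HA_0x\le v^\star$. Since $v^\star$ is a lower bound for (1), $x$ is globally optimal. ■
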